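\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\eps}{\varepsilon}

\title{Polylogarithmic Shortlists of Near-Dominant Defences\\ for Attack Graphs with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the edge blocking game that Guo et al.\ introduced for Active Directory attack graphs. A defender blocks $b$ edges of a directed graph, nature picks an entry node, and the attacker takes a shortest remaining path to the destination. The \emph{risk profile} of a defence records, for every $t$, how many entry nodes remain within $t$ hops of the destination. It determines the attacker's expected success rate under every success function.

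We show that, for fixed $b$ and $\eps$, polylogarithmically many defences approximately dominate all the others. This holds on every $n$-node graph and for any number of entry nodes. Our first shortlist has $(\log n)^{\poly(b/\eps)}$ defences of at most $b$ edges. For every $b$-edge defence, one member is at least as good along the whole risk profile, up to a factor $1+\eps$ in path lengths and in counts. Our second shortlist also has polylogarithmic size. It uses $2b$ edges and loses the factor $1+\eps$ in the counts only. The number $2b$ is exact: with $2b-1$ edges, such a shortlist can require $\Omega(\sqrt n)$ members.

Both shortlists are computed deterministically, in fixed-parameter time with respect to $b$ and $\eps$. In particular, for every non-increasing success function, we can find in such time $2b$ edges that come within a factor $1+\eps$ of the optimal $b$-edge defence.
\end{abstract}

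\section{Introduction}

An Active Directory attack graph describes how an intruder can move between the accounts, computers and groups of an organisation. The intruder starts from a compromised \emph{entry node} and heads for the Domain Admin node \textsc{DA}. Guo, Li, Neumann, Neumann and Nguyen~\cite{Guo22} modelled the hardening of such a graph as a Stackelberg game. The defender blocks at most $b$ edges, the entry node is drawn at random, and the attacker follows a shortest unblocked path. A path with $y$ hops succeeds with probability $f(y)$. The defender minimizes the expected success rate.

Guo et al.\ proved that this problem is $W[1]$-hard with respect to $b$, and gave three exact algorithms for special instances. One needs short attack paths and few entry nodes. The other two need graphs that are close to trees. The budget is under the defender's control, but these structural properties are not. The function $f$ is also hard to know. The model allows any decreasing function, and $0.95^y$ serves only as an illustration.

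We therefore ask for a \textbf{shortlist}: a small family of defences, computed from the graph and the budget alone, that contains a near-optimal answer whatever $f$ turns out to be. Let $N_B(t)$ be the number of entry nodes within $t$ hops of \textsc{DA} after blocking $B$. We require that for every defence $B^*$ of at most $b$ edges, a single member $B$ of the shortlist satisfies
\begin{equation}\label{eq:dom}
N_B(t)\le(1+\eps)\,N_{B^*}(\lambda t)\qquad\text{for all }t.
\end{equation}
We call $\lambda\ge1$ the \emph{stretch} and $\eps$ the \emph{error}. The guarantee is multiplicative, so it remains meaningful when $B^*$ leaves very little risk, or none.

It is not clear that small shortlists exist. There can be $n^{\Theta(b)}$ defences, and rounding their risk profiles only gives the bound $n^{O(1/\eps)}$. We prove that polylogarithmically many suffice for fixed $b$ and $\eps$, and we give two algorithms that find them. The table summarizes our results. The upper bounds hold on all directed graphs. The lower bounds are unconditional and are stated for fixed $b$ and $\eps\le1$.

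\begin{center}\small
\begin{tabular}{|l|l|l|l|l|}
\hline
 & edges & stretch & size of the shortlist & running time\\ \hline
\textsc{StretchFPT} & $b$ & $1+\eps$ & $(\log n)^{\poly(b/\eps)}$ & $2^{\poly(b/\eps)}n^{O(1)}$\\ \hline
\textsc{DoubleFPT} & $2b$ & $1$ & $(\eps^{-1}\log n)^{(2b)^{O(b)}}$ & $(2/\eps)^{(2b)^{O(b)}}n^{O(1)}$\\ \hline
lower bound & $2b$ & $2$ & $\Omega((\log n)^b)$ & \\ \hline
lower bound, $1\le k\le b$ & $2b-k$ & $1$ & $\Omega(n^{k/2})$ & \\ \hline
\end{tabular}
\end{center}

Once $f$ is known, the defender evaluates the shortlist and keeps the best member. With $2b$ edges, this gives a success rate within $1+\eps$ of the $b$-edge optimum for every $f$. With $b$ edges, it gives a parameterized approximation scheme for $f(y)=y^{-a}$ with any fixed $a\ge0$. The case $a=0$ minimizes the number of entry nodes that can still reach \textsc{DA}, which is the objective in the hardness proof of~\cite{Guo22}.

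Our algorithms never guess an edge of $B^*$, since that would cost a polynomial factor per edge. They guess an \emph{ordered list} containing the edge, such that earlier edges are close to \textsc{DA} under $B^*$ and later edges are far from it. Whenever our lists fail to account for the protection of many entry nodes, a further list can be guessed among polylogarithmically many options. The main difficulty is that different entry nodes are protected at different distance scales, while we can afford only a number of guesses independent of $n$.

\emph{In summary, a small budget alone reduces the defender's strategy space to polylogarithmic size, up to the approximation in~\eqref{eq:dom}.} The dependence on $b$ is large, and our contribution is theoretical.

\section{Related Works}

The algorithm \textsc{BudgetFPT} of~\cite{Guo22} runs in time $O(l^b\binom{b+s-1}{b}n)$ on sparse graphs, where $l$ is the maximum attack path length and $s$ is the number of entry nodes. Later work on Active Directory graphs considers a worst-case entry node on tree-like graphs~\cite{Guo23}, or gives heuristics against adaptive attackers~\cite{Goel22}. Pan and Morton~\cite{PM08} studied a related stochastic interdiction problem by integer programming. We know of no published $(1+\eps)$-guarantee for the game on general graphs, in fixed-parameter time with respect to $b$ and $\eps$, with a budget of $O(b)$.

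With one entry node, the game is the length-bounded cut problem. Golovach and Thilikos~\cite{GT11} showed that it is $W[1]$-hard in $b$ and fixed-parameter tractable in $b$ and the length bound together. Structural parameters were studied in~\cite{Baz19,DK18}. Under the Unique Games Conjecture, Lee~\cite{Lee17} ruled out constant-factor approximation in polynomial time. For one entry node a shortlist of size one trivially exists, so the structural question of this paper does not arise there.

When lengths are ignored, the game is close to the minimum-size bounded-capacity cut problem. Hayrapetyan et al.~\cite{HKPS05} gave a polynomial-time bicriteria algorithm for that problem, which loses a factor $2$ when the budget is doubled. Marx's important separators~\cite{Marx06} form a small dominating family of cuts, but they ignore lengths and need the set to be cut off as input. Papadimitriou and Yannakakis~\cite{PY00} constructed approximate Pareto sets whose size is exponential in the number of objectives. Here that number is about $\eps^{-1}\log n$, even after rounding.

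We borrow several ideas. Arranging candidate edges in ordered lists that are cut once each, and filtering the lists until their orders agree, follows the use of flow-augmentation by Kim, Kratsch, Pilipczuk and Wahlstr\"om~\cite{KKPW22}. Their theorem concerns cuts without lengths, and we build our lists directly. Spending a logarithmic fraction of a tolerance on each level of a dyadic hierarchy resembles Bernstein's algorithm for replacement paths~\cite{Ber10}. Detecting a large separated set by a few nodes of a tree is in the spirit of Feige and Mahdian~\cite{FM06}. We also use Johnson's reweighting~\cite{Joh77}.

\section{Model Description}

An attack graph is a simple directed graph $G$ with $n\ge4$ nodes, a destination \textsc{DA}, $s$ entry nodes other than \textsc{DA}, and a set of blockable edges. Cycles are allowed. A \emph{defence} is a set $B$ of blockable edges. We write $d_B(v)$ for the number of hops from $v$ to \textsc{DA} in $G-B$, which may be infinite. Polynomially bounded positive integer lengths can be modelled by subdividing edges.

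A \emph{success function} is a non-increasing function $f\ge0$ with $f(\infty)=0$. The expected success rate and its optimum are
\[
\SR_f(B)=\frac1s\sum_{v\text{ entry}}f(d_B(v)),\qquad \OPT_f=\min_{|B|\le b}\SR_f(B).
\]
The \emph{risk profile} of $B$ is $N_B(t)=|\{v\text{ entry}:d_B(v)\le t\}|$. We say that $B$ \emph{dominates} $B^*$ with stretch $\lambda$ and error $\eps$ if~\eqref{eq:dom} holds. A \emph{shortlist} with budget $b'$, stretch $\lambda$ and error $\eps$ is a family of defences of size at most $b'$ such that every defence of size at most $b$ is dominated by a member. In our algorithms $b$ and $1/\eps$ are positive integers. Logarithms have base $2$.

Domination controls all success functions at once. All proofs of theorems and propositions are in the appendix.

\begin{proposition}\label{prop:f}
If $B$ dominates $B^*$ with stretch $\lambda$ and error $\eps$, then for every success function $f$,
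\[
\SR_f(B)\le\frac{1+\eps}{s}\sum_{v\text{ entry}}f\big(\lceil d_{B^*}(v)/\lambda\rceil\big).
\]
\end{proposition}

\section{Lower Bounds on Shortlists}

We first show what a shortlist cannot achieve. Its size must grow with $n$, because the defender can spend each edge on any of $\log n$ distance scales. Without stretch, a single edge can trade the distance of one group of entry nodes against that of another in many incomparable ways. Finally, error zero leads to the densest subgraph problem.

\begin{theorem}\label{thm:lower}
In parts (a) and (b), fix $b\ge1$ and $\eps\le1$.
\begin{enumerate}
\item[(a)] There are arbitrarily large acyclic attack graphs on which every shortlist with budget $2b$, stretch $2$ and error $\eps$ has $\Omega((\log n)^b)$ members.
\item[(b)] For $1\le k\le b$, there are arbitrarily large acyclic attack graphs on which every shortlist with budget $2b-k$, stretch $1$ and error $\eps$ has $\Omega(n^{k/2})$ members.
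\item[(c)] Assume the randomized Gap Exponential Time Hypothesis. For no constant $C\ge1$ and computable function $g$ can a shortlist with budget $Cb$, stretch $C$ and error $0$ be computed in time $g(b)n^{O(1)}$.
\end{enumerate}
\end{theorem}

\section{Chains of Candidate Edges}\label{sec:chains}

This section develops the tools shared by our two algorithms. We reverse all edges and measure distances from the \emph{root} $r=\textsc{DA}$. We replace each blockable edge by a path of three edges with lengths $1,0,0$, of which only the middle one is blockable. Other edges keep length $1$. Call the resulting graph $H$ and its lengths $\ell$. In this section we only use that $H$ has size $n^{O(1)}$, that $\ell\ge0$, and that blockable edges have length zero.

Fix a \emph{hidden} defence $B^*$ with at most $b$ edges. Let $x(v)\in[0,\infty]$ be the distance from $r$ to $v$ in $H-B^*$. Then
\begin{equation}\label{eq:pot}
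x(v)\le x(u)+\ell(uv)\qquad\text{for every edge }uv\notin B^*.
\end{equation}
The algorithms know neither $B^*$ nor $x$. To \emph{guess} an object means to branch over a list of candidates, each computable in polynomial time without this knowledge. Tests that depend on $B^*$ are guessed as well. We analyse the branch in which all guesses are right. A branch is abandoned if it meets an ill-formed object, exceeds the budget, or exceeds our bound on the number of steps. The outputs of the remaining branches form the shortlist.

\paragraph{Chains.}
A \emph{chain} is a list $e_1,\dots,e_m$ of distinct blockable edges together with a \emph{window} $[\alpha,\beta]$, where $0\le\alpha<\beta$. Its node sequence $u_1,\dots,u_{2m}$ lists the tail and head of $e_1$, then those of $e_2$, and so on. The chain is \emph{true}, with \emph{key} $e_q$, if $e_q\in B^*$ and
\[
x(u_j)\le\alpha\ \text{ for }j<2q,\qquad x(u_j)\ge\beta\ \text{ for }j\ge2q.
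\]
We may know a true chain without knowing where its key is.

\begin{proposition}\label{prop:merge}
From two true chains with the same key, we can compute in polynomial time a true chain with that key whose window is the convex hull of the two windows.
\end{proposition}

A \emph{state} is a collection of $c\le b$ true chains with distinct keys. Chain $i$ has window $[\alpha_i,\beta_i]$ and nodes $u_{i,j}$. To \emph{add} a true chain to the state, we guess whether its key is already the key of some chain, and if so we merge the two. Windows therefore only grow.

A \emph{pointer vector} $p$ selects a position $p_i$ in each chain, and $E(p)$ is the set of selected edges. The vector that selects the keys is $p^*$. The \emph{sources} of $p$ are $(r,0)$ and the pairs $(u_{i,j},\alpha_i)$ with $j<2p_i$. The \emph{sinks} of $p$ are the pairs $(u_{i,j},\beta_i)$ with $j\ge2p_i$. If $p\le p^*$, every source $(u,\alpha)$ of $p$ has $x(u)\le\alpha$. We write $S_{i,q}$ for the sources in chain $i$ when $p_i=q$. To include the root, we put $S_{0,1}=\{(r,0)\}$ and $p_0=1$.

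\paragraph{Links.}
We regard length as time. A \emph{trip} is a sequence of node--time pairs. Each step is either a \emph{wait} from $(v,\tau)$ to $(v,\tau')$ with $\tau'\ge\tau$, or a \emph{move} from $(u,\tau)$ to $(v,\tau+\ell(uv))$ along an edge. Let $\mu>0$ be a \emph{margin}. A trip is \emph{$\mu$-clean} if, for every $i$, it never moves along an edge of chain $i$ at a time in $(\alpha_i-\mu,\beta_i+\mu)$. A \emph{$\mu$-link} from $(u,\alpha)$ to $(v,\beta)$ is a $\mu$-clean trip from $(u,\alpha+\mu)$ to $(v,\beta-\mu)$.

By adding waits, a link remains a link if we decrease $\mu$ or increase $\beta$. By replacing loops with waits, we may assume that it uses no edge twice. Given a set of sources, let $z(v)$ be the least $\beta$ for which one of them has a $\mu$-link to $(v,\beta)$, or $\infty$ if there is none. Since waiting is allowed, Dijkstra's algorithm computes $z$ together with a forest of earliest trips.

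A link from a source of $p^*$ to a sink of $p^*$ is faster than~\eqref{eq:pot} allows. It must cross an edge of $B^*$ at a time that no window accounts for, and this lets us learn more about $B^*$. For $0<\mu\le\Lambda$, a \emph{$(\mu,\Lambda)$-extension} of the state is a true chain such that
\begin{itemize}
\item its window lies in $[0,\Lambda]$ and has width at least $\mu/(4b)$, and
\item if a chain of the state has the same key, then the two windows share at most one point.
\end{itemize}
Adding it increases
\[
\Phi(\Lambda)=\sum_i\text{length of }\big([\alpha_i,\beta_i]\cap[0,\Lambda]\big)
\]
by at least $\mu/(4b)$. We always have $\Phi(\Lambda)\le b\Lambda$.

\begin{proposition}\label{prop:sink}
Suppose that a source of $p^*$ has a $\mu$-link to $(v,\min(\beta,\Lambda))$, where $(v,\beta)$ is a sink of $p^*$. Then a $(\mu,\Lambda)$-extension can be guessed among $(b\Lambda\mu^{-1}\log n)^{O(b)}$ candidates.
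\end{proposition}

The next proposition obtains an extension from entry nodes. We do not know which entry nodes $B^*$ protects, and there are too many to try them all. It is enough that they form a noticeable fraction of one set in a known increasing sequence.

\begin{proposition}\label{prop:late}
Suppose that we know sets $S_1,\dots,S_m$ of node--time pairs, sets $A_1\subseteq\dots\subseteq A_m$ of entry nodes, and a deadline $t(v)\le\Lambda$ for each $v\in A_m$, where $m\le n^{O(1)}$. Suppose that for every $q$ and $v\in A_q$ there is a $\mu$-link from $S_q$ to $(v,t(v))$. Call $v$ \emph{late} if $x(v)\ge t(v)$. Let $0<\eta\le1$, and assume that for some unknown $q^*$:
\begin{itemize}
\item every $(u,\alpha)\in S_1\cup\dots\cup S_{q^*}$ has $x(u)\le\alpha$, and
\item $A_{q^*}$ is nonempty and at least an $\eta$ fraction of it is late.
\end{itemize}
Then a $(\mu,\Lambda)$-extension can be guessed among $(b\Lambda\mu^{-1}\eta^{-1}\log n)^{O(b)}$ candidates.
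\end{proposition}

For such a sequence, a \emph{run} is a maximal range of indices on which $\lfloor\log_{1+\eta/2}|A_q|\rfloor$ is constant. Empty sets form their own run. There are $O(\eta^{-1}\log n)$ runs.

An attacker facing $E(p)$ avoids only one edge of each chain, whereas a link must respect all of them. The next proposition bridges this gap. Its loss depends on the number of chains and not on their lengths. From now on, $K=(b+1)^2$.

\begin{proposition}\label{prop:clean}
Let $(u,\alpha)$ be a source of $p$ and let $T=K\mu$. Consider a trip from $(u,\alpha+T)$ to $(v,\beta-T)$ that, for every $i$, does not use the selected edge of chain $i$ at a time in $(\alpha_i-T,\beta_i+T)$. Then some source of $p$ has a $\mu$-link either to $(v,\beta)$, or to $(v',\min(\beta',\beta))$ for a sink $(v',\beta')$ of $p$ with $v'$ on the trip.
\end{proposition}

\paragraph{Consistency.}
Each algorithm will call $p$ \emph{consistent} if no source of $p$ has a link, with a specified margin, to a sink of $p$. A link from $u_{i,j}$ to $u_{i',j'}$ imposes the implication $2p_i>j\Rightarrow2p_{i'}>j'$. A link from the root imposes just the conclusion. Hence consistent vectors are closed under coordinatewise minimum and maximum. If there is a consistent vector below given upper bounds, then the least and the greatest such vectors are found in polynomial time by propagating the implications.

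\section{Shortlists within the Budget: \textsc{StretchFPT}}

We would like to extend the state until the windows account for almost all the protection that $B^*$ provides, at every distance threshold. Each threshold needs only $\poly(b/\eps)$ extensions. However, there are about $\eps^{-1}\log n$ thresholds, and treating them one after another would give a superpolynomial number of branches.

The remedy is that merging takes the \emph{convex hull} of the windows. Suppose that every threshold proposes an extension. For each of the at most $b$ keys, we add only the lowest and the highest proposal. All other proposed windows are then covered for free. So $2b$ guessed extensions make progress on all thresholds together.

Let $\kappa=\eps/(8K)$. The \emph{thresholds} are the powers of $1+\eps/4$, from $1$ up to the first one that is at least $2n$. An entry node $v$ \emph{leaks} at threshold $t$ if $x(v)>t$ and there is a trip from $(r,\kappa t)$ to $(v,t-\kappa t)$ that, for every $i$, does not use the key of chain $i$ at a time in $(\alpha_i-\kappa t,\beta_i+\kappa t)$. Threshold $t$ is \emph{open} if more than $\eps N_{B^*}(t)$ entry nodes leak at $t$. Leaking depends only on the keys and their windows, so a threshold that is not open never becomes open again.

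\begin{algo}[\textsc{StretchFPT}]
Start from the empty state.
\begin{enumerate}
\item While some threshold is open, do the following. Every open $t$ has a $(\kappa t/K,t)$-extension among the candidates of Propositions~\ref{prop:sink} and~\ref{prop:late}, as shown in the appendix. Fix one for each open $t$. For each key that occurs, guess the extension with the least lower endpoint and the one with the greatest upper endpoint. Then add all the guessed chains.
\item Call $p$ consistent if no source of $p$ has a $(\kappa\beta/2)$-link to a sink $(v,\beta)$ of $p$. While $p^*$ has such a link, guess a $(\kappa\beta/2,\beta)$-extension by Proposition~\ref{prop:sink} and add it.
\item Output $E(p)$ for the least consistent vector $p$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:stretch}
On every attack graph, \textsc{StretchFPT} computes a shortlist with budget $b$, stretch $1+\eps$ and error $\eps$. The shortlist has $(\log n)^{\poly(b/\eps)}$ members, and the running time is $2^{\poly(b/\eps)}n^{O(1)}$.
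\end{theorem}

\section{Shortlists without Stretch: \textsc{DoubleFPT}}

Stretch is costly when $f$ falls quickly. To remove it, we block two edges of each chain, one on either side of the key. Consider a path that still passes through the key. The earlier edges force it to reach the key at time about $\beta_i$ or later. The later edges force the rest of the path to be about as long as would be needed if it left at time $\alpha_i$. The path thus pays for the window twice, and the second payment absorbs all rounding errors. The key is then no longer needed.

The later edge cannot be placed too far along the chain, or too many entry nodes would branch off before it. We limit its position using runs, for all thresholds at once. The algorithm works in rounds. Each round replaces $c\ge1$ hidden edges by at most $2c$ known edges. Let $\eta=\eps/(40b^2)$.

\begin{algo}[One round of \textsc{DoubleFPT}]
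Let $H$ be the current graph and $B^*$ the remaining hidden defence.
\begin{enumerate}
\item Let $d$ be the distance from $r$ in $H$, and remove unreachable nodes. For this round use the lengths $\ell(uv)+d(u)-d(v)\ge0$. Blockable edges keep length zero, because their heads have no other incoming edge. Define $x$ with these lengths. The actual distance of $v$ in $H-B^*$ is $d(v)+x(v)$.
\item Sort the entry nodes by $d$. Guess the largest power of two $\Lambda\ge2$ such that, in some nonempty prefix, at least an $\eta$ fraction of the nodes have $\min(x(v),n)\ge\Lambda/2$. If there is none, stop and output all edges blocked so far.
\item Start from the empty state. Whenever the state has $c$ chains, use the margin $\mu=\Lambda/(20bK)^{c+1}$. Add a first chain by Proposition~\ref{prop:late}, applied to the prefixes with source $(r,0)$ and deadline $\Lambda/2$.
\item Let $N_0(t)$ count the entry nodes with $d(v)\le t$. Call a multiple $g\in[0,n)$ of $\mu$ \emph{active} if $N_0(g+\Lambda)>(1+\eta)N_0(g-\Lambda)$. Let $A^g_{i,q}$ be the set of entry nodes $v$ such that $d(v)>g-\Lambda$ and there is a $\mu$-link from $S_{i,q}$ to $(v,g-d(v))$. Their deadlines are $g-d(v)$. Call $p$ consistent if no source of $p$ has a $\mu$-link to a sink of $p$. Add $(\mu,\Lambda)$-extensions, by Propositions~\ref{prop:sink} and~\ref{prop:late}, until
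\begin{itemize}
\item $p^*$ is consistent, and
\item for every active $g$ and $0\le i\le c$, at most $\eta|A^g_{i,p_i^*}|$ nodes of $A^g_{i,p^*_i}$ are late.
\end{itemize}
\item For each chain $i$, guess the largest position $\bar p_i$ that lies in the same run of $(A^g_{i,q})_q$ as $p^*_i$ for every active $g$. Let $p^-$ and $p^+$ be the least and the greatest consistent vectors that are at most $\bar p$.
\item Block $F=E(p^-)\cup E(p^+)$ and delete it from $H$. In the analysis, remove $E(p^*)$ and $F$ from $B^*$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:double}
On every attack graph, \textsc{DoubleFPT} computes a shortlist with budget $2b$, stretch $1$ and error $\eps$. The shortlist has $(\eps^{-1}\log n)^{(2b)^{O(b)}}$ members, and the running time is $(2/\eps)^{(2b)^{O(b)}}n^{O(1)}$.
\end{theorem}

By Theorem~\ref{thm:lower}(b), the budget in Theorem~\ref{thm:double} cannot be lowered by even one edge. Evaluating our two shortlists gives the following guarantees for the original game.

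\begin{corollary}\label{cor}
Let $f(1),\dots,f(n)$ be given. On every attack graph, in fixed-parameter time with respect to $b$ and $\eps$, we can find a defence $B$ with
\begin{enumerate}
\item[(a)] $|B|\le2b$ and $\SR_f(B)\le(1+\eps)\OPT_f$, for any success function $f$;
\item[(b)] $|B|\le b$ and $\SR_f(B)\le(1+\eps)^{1+a}\OPT_f$, if $f(y)=y^{-a}$ for finite $y$, with $a\ge0$;
\item[(c)] $|B|\le b$ and $\SR_f(B)\le(1+\eps)\OPT_f^{1/(1+\eps)}$, if $f(y)=\gamma^y$ with $0<\gamma<1$.
\end{enumerate}
\end{corollary}

Each part is Proposition~\ref{prop:f} applied to an optimal $B^*$. Part (c) also uses the concavity of $y\mapsto y^{1/(1+\eps)}$.

\section{Conclusion}

We showed that, for a fixed budget and accuracy, every attack graph has a polylogarithmic shortlist of defences that serves all success functions. \textsc{StretchFPT} keeps the budget and loses a factor $1+\eps$ in path lengths and counts. \textsc{DoubleFPT} loses this factor in the counts only. It uses $2b$ edges, which is the exact point where the worst-case size of a shortlist without stretch drops from polynomial to polylogarithmic. Neither algorithm needs short attack paths, few entry nodes or a tree-like graph.

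Our exponents of $\log n$ are far above the lower bound $b$. We leave open whether shortlists of size $g(b,\eps)(\log n)^{O(b)}$ always exist, and whether chains can be made useful in practice.

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:f}}
\begin{proof}
Put $c_t=f(t)-f(t+1)$ for $1\le t<n$, and $c_n=f(n)$. These numbers are nonnegative, and $f(y)=\sum_{t\ge y}c_t$ for $y\in\{1,\dots,n,\infty\}$. Therefore
\[
s\cdot\SR_f(B)=\sum_tc_tN_B(t)\le(1+\eps)\sum_tc_tN_{B^*}(\lambda t)=(1+\eps)\sum_vf\big(\lceil d_{B^*}(v)/\lambda\rceil\big).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) Take $m$ branches that meet only at \textsc{DA}. Branch $j$ has $4^j$ entry nodes that feed into a common path and are at distance $4^j$. Only the last edge of each branch is blockable. Then $n=\Theta(4^m)$.

If $B^*$ blocks branch $j$, then $N_{B^*}(2\cdot4^j)<4^j/3$. A dominating defence $B$ has $N_B(4^j)<4^j$, so it also blocks branch $j$. Thus $B\supseteq B^*$. The shortlist needs at least $\binom mb/\binom{2b}b=\Omega((\log n)^b)$ members.

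(b) We describe the graph with its edges reversed. A gadget has a start node $a$, a node $y$, and a path $q_0q_1\cdots q_m$ of blockable edges. It also has the following internally disjoint unblockable paths, where $1\le j\le m$:
\[
a\to q_0\text{ of length }1,\qquad a\to q_j\text{ of length }m+2j+1,\qquad q_{j-1}\to y\text{ of length }5m-2j.
\]
If nothing is blocked, $q_m$ is at distance $m+1$ from $a$. Suppose that only $q_{p-1}q_p$ is blocked. Then $q_j$ is at distance $j+1$ for $j<p$, and at distance $m+1+p+j$ for $j\ge p$. So $q_m$ is at distance $2m+1+p$ and $y$ is at distance $5m-p$. No other set of at most one edge makes both of these distances at least as large.

Take $b$ gadgets. Join \textsc{DA} to the start of gadget $i$ by an unblockable path of length $5mi$. Attach a group of $4^{2i-1}$ entry nodes to its node $q_m$ and a group of $4^{2i}$ entry nodes to its node $y$, by unblockable edges. For fixed $b$ we have $n=O(m^2)$.

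Let $B^*$ be one of the $m^b$ defences with one edge in each gadget. Under $B^*$, larger groups are at least as far away as smaller ones. If the group of size $4^j$ is at distance $t+1$, then $N_{B^*}(t)<4^j/3$. A dominating $B$ must therefore keep that group at distance at least $t+1$. It follows that $B$ has an edge in every gadget, and agrees with $B^*$ in each gadget where it has exactly one. If $|B|\le2b-k$, there are at least $k$ such gadgets. So $B$ dominates at most $m^{b-k}$ of these defences, and the shortlist has at least $m^k=\Omega(n^{k/2})$ members.

(c) Chalermsook et al.~\cite{CCK17} proved under this hypothesis that no fixed-parameter algorithm approximates, within a constant factor, the largest number of edges induced by $b$ vertices of a graph. We use the reduction of~\cite{Guo22}. Each vertex becomes a blockable edge followed by an unblockable edge into \textsc{DA}. Each edge becomes an entry node that points to the tails of the blockable edges of its two ends. A set of vertices cuts off exactly the edges it induces, and all other entry nodes are at distance $3$.

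A shortlist with error $0$ would contain a set of at most $Cb$ vertices that induces at least as many edges as the best $b$ vertices. For $b\ge2$, by averaging, its best subset of size at most $b$ keeps a $1/(2C^2)$ fraction of these edges. We could find that subset by exhaustive search, a contradiction.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:merge}}
\begin{proof}
Let the windows be $[\alpha,\beta]$ and $[\alpha',\beta']$, with $\alpha\le\alpha'$. Restrict both lists to their common edges. Keep an edge $e$ if every common edge that precedes $e$ in the first list also precedes $e$ in the second.

The key is kept. Indeed, an edge before it in the first list has $x\le\alpha<\beta'$ at both ends, so it cannot follow the key in the second list. The two orders agree on the kept edges. Hence the kept nodes up to the tail of the key have $x\le\alpha$, and the remaining ones have $x\ge\max(\beta,\beta')$.
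\end{proof}

\subsection*{Extracting a chain from trips}

Propositions~\ref{prop:sink} and~\ref{prop:late} rest on the following lemma. The \emph{lag} of a pair $(v,\tau)$ is $x(v)-\tau$. By~\eqref{eq:pot}, the lag increases along a trip only at moves along edges of $B^*$.

\begin{lemma}\label{lem:extract}
Suppose that we know $(\mu/2)$-clean trips $P_1,\dots,P_M$, where $M\le n^{O(1)}$, with all times in $[0,\Lambda-\mu/2]$. Suppose that no trip uses an edge twice and that no edge is used by more than $C$ trips. Assume that, for some unknown $j^*$,
\begin{itemize}
\item the first pair of $P_j$ has lag at most $-\mu/2$ for all $j\le j^*$, and
\item the last pair of $P_j$ has lag at least $\mu/2$ for all $j\ge j^*$.
\end{itemize}
Then a $(\mu,\Lambda)$-extension can be guessed among $(bC\Lambda\mu^{-1}\log n)^{O(b)}$ candidates.
\end{lemma}

\begin{proof}
Let $\delta=\mu/(4b)$. Merge consecutive waits, and pad each trip with empty waits so that it has $2^D$ steps, where $D=O(\log n)$. Number the steps from $0$ in binary.

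\emph{Choosing the key.} For $\theta\in(-\mu/2,\mu/2]$, run a binary search on $P_{j^*}$. It maintains a block of steps whose first pair has lag below $\theta$ and whose last pair has lag at least $\theta$. It keeps the left half if the middle pair has lag at least $\theta$, and the right half otherwise. It ends at a step where the lag increases, which is one of at most $b$ moves along $B^*$.

The values of $\theta$ that lead to a given step form an interval. One of these intervals has length at least $\mu/b=4\delta$. It therefore contains $\theta_0$ and $\theta_0+2\delta$ for some multiple $\theta_0$ of $\delta$. We guess $\theta_0$, and call the resulting step the \emph{key step}. In its search, every block begins with lag below $\theta_0$ and ends with lag at least $\theta_0+2\delta$. Call such lags \emph{low} and \emph{high}, respectively.

\emph{Filtering steps.} Every other step of $P_{j^*}$ lies in a half discarded by this search. A discarded left half with no move along $B^*$ is low throughout. A discarded right half with no such move is high throughout. Fewer than $b$ discarded halves contain such a move. For each of them there is a binary digit in which all its steps differ from the key step. We guess these digits and their values at the key step. In every trip, we keep only the steps with these values. There are $(\log n)^{O(b)}$ choices.

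\emph{Filtering trips.} At most $bC$ trips $P_j$ with $j\ne j^*$ use $B^*$. The product of their differences $|j-j^*|$ is at most $M^{bC}$. Since $\mathrm{lcm}(1,\dots,Q)\ge2^{Q-1}$, some modulus of size $O(bC\log n)$ divides none of these differences. We guess the modulus and the residue of $j^*$, and keep only the trips in that residue class. The kept trips other than $P_{j^*}$ avoid $B^*$. So those before it are low throughout, and those after it are high throughout.

\emph{Filtering times.} Let $\tau$ be the time of the key step. Guess a multiple $\tau_0$ of $\delta$ with $\tau\in[\tau_0,\tau_0+\delta]$. List the blockable edges of the kept moves whose time is in this interval, ordered by trip and then by step. Set
\[
\alpha=\tau_0+\theta_0+\delta,\qquad\beta=\alpha+\delta.
\]
Blockable edges have length zero. Hence all listed nodes up to the tail of the key step have $x\le\alpha$, and all later ones have $x\ge\beta$. In particular, $\alpha\ge0$ and the key is listed only once. After dropping repeated edges, we have a true chain of width $\delta$.

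Its window lies in $[\tau-\mu/2,\tau+\mu/2]$, so $\beta\le\Lambda$. If the key belongs to chain $i$ of the state, cleanliness gives $\tau\le\alpha_i-\mu/2$ or $\tau\ge\beta_i+\mu/2$. The two windows then share at most one point.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sink}}
\begin{proof}
Guess the chains of the source and the sink, treating the root as a sequence with one node. Let the source sequence be $u_1,u_2,\dots$, with label $\alpha$. Pad it to length $2^D$, where $D=O(\log n)$, by repeating its last node. Let the sink sequence be $v_1,v_2,\dots$, and put $\beta'=\min(\beta,\Lambda)$. All links below go from a pair $(u_j,\alpha)$ to a pair $(v_{j'},\beta')$. Let $a$ be the last index of a source of $p^*$ and $a'$ the first index of a sink of $p^*$. Then $x(u_j)\le\alpha$ for $j\le a$, and $x(v_{j'})\ge\beta'$ for $j'\ge a'$.

Let $\rho(j)$ be the largest $j'$ such that one of $u_1,\dots,u_j$ has a $\mu$-link to $v_{j'}$, or $0$ if there is none. This function is non-decreasing, and $\rho(a)\ge a'$ by assumption. Let $\gamma=\mu/(2D+2)$. Call a dyadic interval $I\subseteq\{1,\dots,2^D\}$ of size $2^k$ \emph{good} if there is a $(\mu-k\gamma)$-link from some $u_j$ with $j\le\min I$ to some $v_{j'}$ with $j'\ge\rho(\max I)$. This can be tested in polynomial time.

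The interval $\{a\}$ is good. Let $I^*$ be the largest good dyadic interval containing $a$. Guess its size $2^k$, and whether it is the left or the right half of its parent. Take, in increasing order, all good intervals of this size and side whose parent is not good. If $k=D$, take just $I^*$. For each interval choose a witnessing link that repeats no edge.

These links are $(\mu/2)$-clean, and their times lie in $[0,\Lambda-\mu/2]$. The links up to and including that of $I^*$ start at an index at most $a$, so they start with lag at most $-\mu/2$. The links from that of $I^*$ onward end at an index at least $\rho(a)\ge a'$, so they end with lag at least $\mu/2$.

It remains to bound how many links share an edge. Suppose that the links of $I$ and of a later interval $I'$ use the same edge at times that differ by at most $\gamma$. Follow the first link up to that edge, and then follow the second link, shifted in time by the difference. After adding waits, this is a $(\mu-(k+1)\gamma)$-link from an index at most $\min I$ to an index at least $\rho(\max I')$. So every dyadic interval of size $2^{k+1}$ inside $[\min I,\max I']$ is good. For left halves this includes the parent of $I$, and for right halves the parent of $I'$. Both are contradictions.

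Each edge is thus used by at most $\Lambda/\gamma+1=O(\Lambda\mu^{-1}\log n)$ links, and Lemma~\ref{lem:extract} applies.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:late}}
\begin{proof}
Guess the first index $q$ of the run containing $q^*$. We have $|A_{q^*}|\le(1+\eta/2)|A_q|$, so at least $\eta|A_q|/2$ nodes of $A_q$ are late. Compute $z$ and the forest of earliest trips from $S_q$. Let
\[
Z=\{v:z(v)\le\min(x(v),\Lambda)\}.
\]
This unknown set contains all late nodes of $A_q$.

A root $u$ of the forest has $z(u)=\alpha+2\mu>x(u)$ for some $(u,\alpha)\in S_q$, so it is not in $Z$. A forest edge $uv$ has $z(v)\ge z(u)+\ell(uv)$. If $v\in Z$ and $uv\notin B^*$, then~\eqref{eq:pot} gives $u\in Z$. Hence $Z$ is a union of at most $b$ connected pieces of the forest. One piece contains at least $a=\eta|A_q|/(2b)$ nodes of $A_q$.

Repeatedly take a deepest node whose remaining subtree contains at least $a$ nodes of $A_q$, mark it, and remove that subtree. At most $2b/\eta$ nodes are marked. Every connected set of unmarked nodes contains fewer than $a$ nodes of $A_q$. So some marked node $v$ is in $Z$, and we guess it.

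The forest trip to $v$ is $\mu$-clean and starts with lag at most $-\mu$. It ends at time $z(v)-\mu\le\Lambda-\mu$ with lag at least $\mu$. Apply Lemma~\ref{lem:extract} to this single trip.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:clean}}
\begin{proof}
We trim the trip at both ends and then shift it in time. For chain $i$, call a move \emph{front} if it uses an edge before position $p_i$, and \emph{back} if it uses an edge after that position.

For each chain $i$ with a front move, take the last one, at time $\tau$, and give it the mark $\alpha_i-\tau$. There are at most $b$ marks. So $[-T,T]$ has a closed subinterval $W$ of length $2T/(b+1)$ with no mark in its interior. If some marks are at most $\min W$, restart the trip just after the latest move with such a mark. In either case, the trip now starts at a source whose label minus the starting time is at most $\min W$.

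If a front move of chain $i$ remains, at time $\tau$, then the last front move of that chain also remains. Its mark exceeds $\min W$, so it is at least $\max W$. Therefore $\alpha_i-\tau\ge\max W$.

Next, for each chain $i$ with a remaining back move, take the first one, at time $\tau$, and give it the mark $\beta_i-\tau$. Choose a closed interval $W'\subseteq W$ of length $2T/(b+1)^2=2\mu$ with none of these marks in its interior. If some of these marks are at least $\max W'$, stop the trip just before the earliest move with such a mark. The trip now ends at a sink, or at $v$ with label $\beta$. The label minus the final time is at least $\max W'$. As before, every remaining back move of chain $i$, at time $\tau$, has $\beta_i-\tau\le\min W'$.

Write $W'=[\theta-\mu,\theta+\mu]$ and add $\theta$ to all times. The trip starts at least $\mu$ after its source label and ends at least $\mu$ before its final label. Front moves of chain $i$ occur by time $\alpha_i-\mu$, and back moves occur no earlier than $\beta_i+\mu$. Since $|\theta|\le T-\mu$, moves along selected edges stay at distance at least $\mu$ from their windows, and the trip ends by time $\beta-\mu$. Adding waits gives the required link.
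\end{proof}

\subsection*{Proof of Theorem~\ref{thm:stretch}}
\begin{proof}
Fix $B^*$ and follow the branch with the right guesses.

\emph{Step 1 is possible.} Let $t$ be open and put $\mu=\kappa t/K$. Apply Proposition~\ref{prop:clean}, with $p=p^*$ and $\beta=t$, to the trip of each leaking node. If one application reaches a sink, Proposition~\ref{prop:sink} gives a $(\mu,t)$-extension.

Otherwise every leaking node $v$ has a $\mu$-link from a source of $p^*$ to $(v,t)$. Let $A_{i,q}$ be the set of entry nodes $v$ with a $\mu$-link from $S_{i,q}$ to $(v,t)$, and give them deadline $t$. For some $0\le i\le c$, the set $A_{i,p_i^*}$ contains more than $\eps N_{B^*}(t)/(b+1)$ leaking nodes. These nodes are late, and at most $N_{B^*}(t)$ entry nodes are not late. So Proposition~\ref{prop:late} applies with $\eta=\eps/(b+2)$.

\emph{Step 1 is short.} After an iteration, the window of each key contains the windows of all the fixed extensions with that key, including those we did not guess. So $\Phi(t)$ grows by at least $\kappa t/(4bK)$ for \emph{every} open $t$. A threshold that is open in the last iteration was open in all earlier ones. Since $\Phi(t)\le bt$, there are at most $4b^2K/\kappa$ iterations. Each guesses at most $2b$ extensions, together with their thresholds.

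\emph{Step 2 is short.} Let $\zeta=\kappa/(8b)$. Call the sink label $\beta$ used in an iteration its \emph{scale}. The added window lies in $[0,\beta]$ and has width at least $\zeta\beta$. Iterations with scale in $(\Lambda/2,\Lambda]$ increase $\Phi(\Lambda)$ by at least $\zeta\Lambda/2$. So each such dyadic range contains the scales of at most $2b/\zeta$ iterations.

We now bound the number of ranges that occur. If an iteration with scale $\beta$ creates or raises the upper endpoint of a window, the new value lies in $[\zeta\beta,\beta]$. Call $\beta$ the parent of that value. Following parents leads back in time, through non-decreasing values, to one of the at most $b$ upper endpoints present after Step~1. The successive values of a single chain strictly increase with time, so this sequence meets each chain at most once. Hence every scale lies in $[\zeta^b\beta_0,\beta_0]$ for one of those initial endpoints $\beta_0$. These intervals meet $O(b^2\log(1/\zeta))$ dyadic ranges. Step~2 therefore has $\poly(b/\eps)$ iterations.

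\emph{The output dominates.} At the end, no threshold is open and $p^*$ is consistent. So the least consistent vector $p$ exists and $p\le p^*$. Let $B=E(p)$, and let $d_B$ denote distance from $r$ in $H-B$. Call a pair $(v,\beta)$ with $\beta>0$ \emph{near} if $d_B(v)\le(1-\eps/4)\beta$. Since $2K\kappa=\eps/4$, Proposition~\ref{prop:clean} applies with $\mu=\kappa\beta$ to a shortest path to a near pair. It gives a $\kappa\beta$-link from a source of $p$, either to $(v,\beta)$ or to a sink $(v',\beta')$ with $d_B(v')\le\beta$.

In the second case, consistency forces $\beta'>2\beta$, and then $(v',\beta')$ is near as well. If some sink were near, take one with the largest label. The first case would contradict consistency and the second would contradict maximality. So no sink is near, and the first case holds for every near pair.

Let $t$ be a threshold and let $v$ be an entry node such that $(v,t)$ is near. It has a $\kappa t$-link from a source $(u,\alpha)$ of $p$, and $x(u)\le\alpha$. Put in front of this link a shortest path from $r$ to $u$ in $H-B^*$, started at time $\kappa t$ and followed by a wait. The resulting trip shows that either $x(v)\le t$ or $v$ leaks at $t$. As $t$ is not open,
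\[
N_B\big((1-\eps/4)t\big)\le(1+\eps)N_{B^*}(t).
\]
For any $t'\in[1,n]$, the least threshold $t$ with $(1-\eps/4)t\ge t'$ satisfies $t\le\frac{1+\eps/4}{1-\eps/4}t'\le(1+\eps)t'$. This proves~\eqref{eq:dom} with $\lambda=1+\eps$ on $[1,n]$. The other values follow, because $N_B$ is zero below $1$ and constant above $n$.

\emph{Complexity.} A branch makes $\poly(b/\eps)$ guesses, each among $(b\eps^{-1}\log n)^{O(b)}$ options. This gives $(\log n)^{\poly(b/\eps)}$ branches. All numbers are rationals with $\poly(b,1/\eps,\log n)$ bits. The running time follows from
\begin{equation}\label{eq:log}
(\log n)^a\le2^{a^2}\,2^{(\log\log n)^2}=2^{a^2}n^{o(1)}.\qedhere
\end{equation}
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:double}}
\begin{proof}
Consider one round. Let $N^*(t)$ count the entry nodes with $d(v)+x(v)\le t$. If the algorithm stops in Step~2, then in every prefix at most an $\eta$ fraction of the nodes have $x\ge1$. Since finite values of $x$ are integers, $N_0(t)\le N^*(t)/(1-\eta)$ for all $t$.

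Otherwise, let $N'$ be the risk profile of $H-F-(B^*\setminus E(p^*))$ in the original lengths. We will prove that
\begin{equation}\label{eq:round}
N'(t)\le(1+10b\eta)N^*(t)\qquad\text{for all }t.
\end{equation}

\emph{The round is well defined.} In the new lengths, every node is at distance zero from $r$. In the empty state $2\mu\le\Lambda/2$, so every entry node $v$ has a $\mu$-link from $(r,0)$ to $(v,\Lambda/2)$. By the choice of $\Lambda$, Proposition~\ref{prop:late} applies in Step~3. Each extension increases $\Phi(\Lambda)$ by at least $\Lambda/(4b(20bK)^{b+1})$. So Step~4 ends after $(2b)^{O(b)}$ extensions. Then $p^*$ is consistent and $p^*\le\bar p$, so $p^-\le p^*\le p^+$.

From now on, $c$ and $\mu$ have their final values. Each chain was created when the state had fewer than $c$ chains, and thus with a margin of at least $20bK\mu$. Therefore
\begin{equation}\label{eq:width}
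\beta_i-\alpha_i\ge5K\mu\qquad\text{for all }i.
\end{equation}

\emph{Paths through keys are long.} Let $z_p$ be the function $z$ for the sources of $p$. Suppose that $p$ is consistent. Then $z_p(v)>\beta$ for every sink $(v,\beta)$ of $p$. By Proposition~\ref{prop:clean}, every path $P$ in $H-E(p)$ from a source $(u,\alpha)$ of $p$ to a node $v$ satisfies
\[
z_p(v)\le\alpha+\ell(P)+2K\mu,
\]
where $\ell$ now denotes the new lengths.

Let $P$ be a path from $r$ to $v$ in $H-F$ that uses the key of chain $i$. As this key is not in $F$, we have $p_i^-<p_i^*<p_i^+$. Its tail $u$ thus gives a sink $(u,\beta_i)$ of $p^-$ and a source $(u,\alpha_i)$ of $p^+$. Split $P$ at $u$ into $P_1$ and $P_2$. Then
\[
\beta_i<z_{p^-}(u)\le\ell(P_1)+2K\mu,\qquad z_{p^+}(v)\le\alpha_i+\ell(P_2)+2K\mu.
\]
Adding these inequalities and using~\eqref{eq:width} gives
\begin{equation}\label{eq:long}
\ell(P)\ge z_{p^+}(v)+\mu.
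\end{equation}

\emph{Counting entry nodes.} It suffices to prove~\eqref{eq:round} for integers $1\le t<n$. Let $g$ be the largest multiple of $\mu$ with $g\le t$. Consider the prefix of entry nodes with $d(v)\le g-\Lambda$. If it is nonempty, then $\Lambda<n$, and by the maximality of $\Lambda$ at most an $\eta$ fraction of it has $x\ge\Lambda$. The other nodes of the prefix are counted by $N^*(t)$. Hence
\begin{equation}\label{eq:prefix}
N_0(g-\Lambda)\le N^*(t)/(1-\eta).
\end{equation}
If $g$ is not active, then $N'(t)\le N_0(g+\Lambda)\le\frac{1+\eta}{1-\eta}N^*(t)$, which implies~\eqref{eq:round}.

Suppose that $g$ is active. Call an entry node \emph{lost} if it is counted by $N'(t)$ but not by $N^*(t)$. By~\eqref{eq:prefix}, at most $\eta N^*(t)/(1-\eta)$ lost nodes have $d(v)\le g-\Lambda$. Let $v$ be any other lost node. Its new shortest path must use a key, so~\eqref{eq:long} gives $d(v)+z_{p^+}(v)\le t-\mu<g$. Thus $v\in A^g_{i,p_i^+}$ for some $0\le i\le c$. Moreover $v$ is late, since $d(v)+x(v)>t\ge g$.

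Fix $i$ and write $A=A^g_{i,p_i^*}$. By Step~4, at most $\eta|A|$ nodes of $A$ are late. The others are counted by $N^*(t)$, so $|A|\le N^*(t)/(1-\eta)$. By Step~5, $p_i^+$ and $p_i^*$ are in the same run, so $A^g_{i,p_i^+}$ has at most $\eta|A|$ further nodes. Each $i$ therefore accounts for at most $2\eta N^*(t)/(1-\eta)$ lost nodes. The total number of lost nodes is at most
\[
\frac{(2b+3)\eta}{1-\eta}N^*(t)\le10b\eta\,N^*(t).
\]
This proves~\eqref{eq:round}.

\emph{All rounds together.} A round that does not stop blocks at most $2c$ edges and removes at least $c\ge1$ edges from the hidden defence. If the hidden defence is empty, then $x=0$ and the algorithm stops. So there are at most $b$ such rounds, and the output $B$ has at most $2b$ edges. Combining~\eqref{eq:round} with the bound for the stopping round, we get for the original $B^*$ and all $t$,
\[
N_B(t)\le(1+10b\eta)^{b+1}N_{B^*}(t)\le e^{\eps/2}N_{B^*}(t)\le(1+\eps)N_{B^*}(t).
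\]

\emph{Complexity.} There are $O(\log n)$ choices for $\Lambda$, and $\Lambda/\mu\le(2b)^{O(b)}$. If $g$ and $g'\ge g+2\Lambda$ are active, then $N_0(g'+\Lambda)>(1+\eta)N_0(g+\Lambda)>0$. So only $O(\Lambda\mu^{-1}\eta^{-1}\log n)$ values are active, and the algorithm can compute them. Each $\bar p_i$ is the last position of its chain, or the last index of a run for some active $g$. Consequently, a branch makes $(2b)^{O(b)}$ guesses, each among $((2b)^b\eps^{-1}\log n)^{O(b)}$ options. This gives the stated size, and the running time follows from~\eqref{eq:log}.
\end{proof}

\end{document}
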